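\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Prescribing the Number of Strategic Communities:\\ Exact Nash Equilibria for Divisible Kernels\\ and Approximate Equilibria on Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consensus is a Nash equilibrium of every structured coordination game, and a basic question is which relational structures admit others. We consider the non-atomic game of McAlister, Fefferman and Mengesha on an arbitrary bounded open set, with a compactly supported recognition function and a symmetric, nonnegative, Lipschitz kernel. Suppose the kernel is strictly positive definite (a Gaussian of any width, for instance), or is radial and falls off linearly at the origin. We prove that for every $m\ge2$ there are infinitely many pure Nash equilibria with exactly $m$ strategic communities, no two of which divide the players in the same way. Both cases follow from one spectral condition, and an example shows that some condition is needed. The method also applies to finite networks. Every undirected graph with at least $m$ vertices and weights in $[0,1]$ has a partition into exactly $m$ nonempty communities in which no vertex gains more than $3m/2-1$ by moving. For $m=2$ this recovers the sharp bound of Stiebitz and Ban.
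\end{abstract}

\section{Introduction}

Dialects, customs and technical standards spread because people do better when they agree with those around them. In the coordination games that model this pressure, universal agreement is always an equilibrium. Real populations nevertheless remain divided into communities with different conventions. Whether such a division can be an equilibrium depends on who interacts with whom.

McAlister, Fefferman and Mengesha \cite{MFM} study this dependence for a continuum of players with a continuum of strategies. They model small revisions of strategy by a nonlocal diffusion equation. Under nondegeneracy assumptions they show that its bounded stationary solutions on a bounded domain take finitely many values, so that a bounded Nash equilibrium divides the domain into finitely many strategic communities. This condition is far from sufficient. Any partition gives a stationary solution once its strategies are far enough apart, whereas a Nash equilibrium requires every player to belong to the heaviest community in its own neighborhood. Their analysis leaves open whether a given domain has even one such partition besides consensus. This is the existence half of their guiding question, how relational structure determines the outcome of coordination.

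The usual tools do not settle it. Maximizing the potential of the game gives consensus, and a fixed point theorem may do the same. Letting every player randomize evenly over $m$ conventions gives a mixed equilibrium. However, purification in the manner of Schmeidler \cite{Schmeidler} preserves only finitely many integrals, and here each player weighs the population differently.

In this manuscript we prove two results.
\begin{enumerate}
\item On a bounded open set, consider a symmetric, nonnegative, Lipschitz kernel that is strictly positive definite, or is radial with negative slope at the origin. For a compactly supported recognition function and every $m\ge2$, infinitely many partitions into exactly $m$ communities support pure Nash equilibria (Theorem \ref{thm:infinite} and Corollary \ref{cor:main}). Nothing is assumed about the shape of the domain or the range of the interaction. This covers the Gaussian kernel and bump recognition function used in the experiments of \cite{MFM}.
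\item Every finite undirected network with at least $m$ players and weights in $[0,1]$ has a profile with exactly $m$ communities in which no player can gain more than $3m/2-1$ (Theorem \ref{thm:network}). The error does not depend on the number of players or on their degrees.
\end{enumerate}
One mechanism gives both. Under a noisy best response dynamic, a community that becomes too small never recovers. A topological argument then finds an initial profile from which all $m$ communities survive, and the rest point it reaches has few unstable directions. Undecided players create unstable directions, so there can be few of them. On a network at most $m-1$ remain as the noise vanishes, and in the continuum they form a null set.

Section \ref{sec:setup} reviews earlier work and describes the game. Section \ref{sec:analysis} contains the main theorems. Section \ref{sec:examples} verifies their hypothesis for standard kernels and gives counterexamples, and Section \ref{sec:conclusion} discusses what remains open. The longer proofs are in Appendix \ref{app}.

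\section{Model setup}\label{sec:setup}

\subsection{Game-theoretic background}

In the pure coordination game on a network, a player earns the total weight of the neighbors who share its strategy. Local interaction games of this kind were studied by Ellison \cite{Ellison}, and Morris \cite{Morris} described the coexistence of two conventions through cohesive sets. McAlister and Fefferman \cite{MF} call the partition induced by a Nash equilibrium an \emph{equilibrium partition}. They show that a complete graph has only the trivial one, and that a complete bipartite graph has one with $m$ parts exactly when $m$ divides the sizes of both sides. A theorem about all networks must therefore allow some error.

For two communities such a theorem is known. Stiebitz's decomposition theorem \cite{Stiebitz} implies that every graph has a partition into two nonempty parts in which no vertex gains more than $2$ by moving, and Ban \cite{Ban} treats weighted graphs. Iterating these results gives each vertex about a $1/m$ share of its neighbors in its own part, but it does not prevent another part from being much more attractive. Comparisons with every other part are studied by Li, Micha, Nikolov and Shah \cite{LMNS} and by Shah and Viswanathan \cite{SV}. They require parts of nearly equal size, which we do not, and their errors grow roughly like the square root of the order or of the maximum degree. We know of no earlier bound for $m\ge3$ that is independent of the graph.

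In the continuum, McAlister and Burns \cite{MB} show that best response with two strategies approximates mean curvature flow, so equilibrium borders are nonlocal analogues of minimal surfaces. The closest existence theorem is due to Caselli, Florit-Simon and Serra \cite{CFS}. Using the min-max scheme of Gaspar and Guaraco \cite{GG}, they find infinitely many critical sets of the fractional perimeter on every closed manifold. We take from them the plan of regularizing, bounding a Morse index, and deducing a bound on total variation. Their result concerns two phases and a singular kernel. Our kernels are bounded, so the energy itself gives no strong compactness, and for $m\ge3$ we must also keep communities from vanishing or coinciding.

Several other ingredients are classical. Index bounds for min-max critical points go back to work such as \cite{LS}, and we obtain ours from center-stable manifolds as in \cite{LSJR}. The Lyapunov function for logit dynamics appears in \cite{HS}. For $m=2$, our sequence of critical levels is of the type introduced by Clark \cite{Clark} for even functionals.

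\subsection{Continuous player space}

Let $\Omega\subset\R^n$ be nonempty, bounded and open, and fix $m\ge2$. Throughout, the kernel satisfies the following conditions for some $\xi>0$ and $L<\infty$.
\begin{itemize}
\item[(K1)] $K$ is continuous, symmetric and nonnegative on $\overline\Omega\times\overline\Omega$.
\item[(K2)] $\int_\Omega K(x,y)\,dy\ge\xi$ for all $x$.
\item[(K3)] $\|K(x,\cdot)-K(x',\cdot)\|_{L^1(\Omega)}\le L|x-x'|$ for all $x,x'$.
\end{itemize}
Conditions (K2) and (K3) are also used in \cite{MFM}. In the proofs we rescale so that $|\Omega|=1$ and $K\le1$, whence $\xi\le1$. We write $Kf(x)=\int_\Omega K(x,y)f(y)\,dy$, and $\ip{\cdot}{\cdot}$ denotes the $L^2$ inner product.

An \emph{equilibrium partition with $m$ communities} is a partition of $\Omega$ into sets $S_1,\dots,S_m$ of positive measure, not necessarily connected, such that
\begin{equation}\label{eq:plurality}
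K\chi_{S_i}(x)\ge K\chi_{S_j}(x)\qquad\text{for all }i,j\text{ and all }x\in S_i .
\end{equation}
It is enough to have \eqref{eq:plurality} almost everywhere, since a null set of players can be reassigned without changing any integral.

Let $\Delta_m$ be the simplex of probability vectors in $\R^m$. Let $X$ be the set of measurable mixed profiles $p:\Omega\to\Delta_m$, with the $L^2$ norm. The masses and the potential of a profile are
\[
M_i(p)=\int_\Omega p_i,\qquad P(p)=\frac12\sum_{i=1}^m\ip{p_i}{Kp_i}.
\]

For $Z\subset\Omega$, let $n_+(Z)$ be the supremum, over finite sets $\{x_\alpha\}\subset Z$, of the number of positive eigenvalues of the matrix $[K(x_\alpha,x_{\alpha'})]$. We define the \emph{divisibility} of $K$ by
\[
\iota(K)=\min\{n_+(Z):Z\subset\Omega\text{ measurable},\ |Z|>0\},
\]
which may be infinite. This is a hereditary form of Newman's spectral test for community structure \cite{Newman}, because the modularity matrix of a network has exactly one positive eigenvalue fewer than its adjacency matrix.

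\subsection{Continuous strategy space}

In the game of \cite{MFM}, a player $x$ who plays $z\in\R$ against a profile $u:\Omega\to\R$ earns
\begin{equation}\label{eq:payoff}
\int_\Omega K(x,y)\rho(z-u(y))\,dy .
\end{equation}
We assume that the recognition function satisfies
\begin{itemize}
\item[(R)] $\rho:\R\to[0,1]$ is continuous, $\rho(0)=1$, and $\rho(z)=0$ for $|z|\ge a$.
\end{itemize}
Up to a positive affine change of payoffs, this includes every even recognition function of coordination type in \cite{MFM} whose derivative has compact support. A player may now compromise between two communities. A suitable spacing of the strategies makes this unprofitable.

\begin{proposition}[From partitions to Nash equilibria]\label{prop:reduction}
Assume \textup{(R)}. There is $d_0<2a$ such that, for every $d\ge d_0$ and every equilibrium partition, $u=\sum_i (id)\chi_{S_i}$ is a pointwise Nash equilibrium for the payoff \eqref{eq:payoff}.
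\end{proposition}

\begin{proof}
Choose $a'\in(0,a)$ with $\rho(z)\le\frac12$ for $|z|\ge a'$, and put $d_0=a+a'$. For any $z$, at most two of the numbers $\rho(z-id)$ are nonzero. If one exceeds $\frac12$, all the others vanish. Their sum is thus at most $1$, and the payoff $\sum_iK\chi_{S_i}(x)\rho(z-id)$ is at most $\max_iK\chi_{S_i}(x)$. By \eqref{eq:plurality}, the choice $z=u(x)$ attains this value.
\end{proof}

\section{Model analysis}\label{sec:analysis}

\subsection{Logit dynamics}

We begin in finite dimensions. Let $V$ be a finite set with a positive weight $\mu_v$ at each point, and take inner products, gradients and masses $M_i$ with respect to $\mu$. Let $X_V=(\Delta_m)^V$, with tangent space $T=\{\phi:\sum_i\phi_i=0\}$. Given a real analytic function $U$ on $(\R^m)^V$ and $\beta>0$, the logit dynamic is
\begin{equation}\label{eq:logit}
\dot p=b(p)-p,\qquad b_i(p)(v)=\frac{\exp(\beta\nabla_iU(p)(v))}{\sum_j\exp(\beta\nabla_jU(p)(v))}.
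\end{equation}
Write $\varphi_t$ for its flow, and set $F(p)=U(p)-\beta^{-1}\sum_i\ip{p_i}{\log p_i}$. The \emph{index} of a rest point $p$ is the largest dimension of a subspace of $T$ on which the form
\begin{equation}\label{eq:hessian}
F''(p)[\phi]=U''(p)[\phi]-\beta^{-1}\sum_i\ip{\phi_i}{\phi_i/p_i}
\end{equation}
is positive definite. The first lemma is proved in Appendix \ref{app}.

\begin{lemma}[Convergence and thin basins]\label{lem:flow}
The set $X_V$ is forward invariant, $F$ is nondecreasing along its orbits, and each of these orbits converges to a rest point. For each $D$, the profiles whose limit has index greater than $D$ lie in a countable union of $C^1$ submanifolds of codimension greater than $D$ in the affine hull of $X_V$.
\end{lemma}

\begin{lemma}[All communities can survive]\label{lem:survival}
Suppose $0<\delta\le\mu(V)/m$ and each set $\{p\in X_V:M_i(p)<\delta\}$ is forward invariant. Then \eqref{eq:logit} has a rest point of index at most $m-1$ with $M_i\ge\delta$ for every $i$.
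\end{lemma}

\begin{proof}
For $\theta\in\Delta_m$, let $\gamma_0(\theta)$ be the constant profile $(1-\epsilon)\theta+\epsilon(1/m,\dots,1/m)$, and let $\gamma=\gamma_0+z$ with $z\in T$. Take $\epsilon$ small and then $z$ small. Then $\gamma$ has values in $X_V$, and $M_i(\gamma(\theta))<\delta$ whenever $\theta_i=0$.

Let $\Sigma$ be one of the manifolds of Lemma \ref{lem:flow} with $D=m-1$. If $\gamma$ meets $\Sigma$, then $z\in\Sigma-\gamma_0(\Delta_m)$. This is a $C^1$ image of a manifold of dimension less than $\dim T$, so it is null. We may therefore choose $z$ so that every $\gamma(\theta)$ converges to a rest point of index at most $m-1$.

Consider the closed sets
\[
C_i=\{\theta\in\Delta_m:M_i(\varphi_t\gamma(\theta))\ge\delta\text{ for all }t\ge0\}.
\]
They cover $\Delta_m$. Otherwise, by forward invariance, some orbit would eventually have all masses below $\delta$, although the masses sum to $\mu(V)$. Also, $C_i$ misses the face $\{\theta_i=0\}$. By the Knaster--Kuratowski--Mazurkiewicz lemma, closed sets with these two properties have a common point $\theta$. The limit of $\varphi_t\gamma(\theta)$ is the required rest point.
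\end{proof}

\subsection{Finite networks}

To use Lemma \ref{lem:survival} on a network, we give each player some inertia and charge a toll for joining a community of mass near $1$. The toll provides the forward invariance, and the inertia turns the index bound into a bound on the number of undecided players. Rounding their choices gives the following theorem. The details are in Appendix \ref{app}.

\begin{theorem}[Approximate equilibria on every undirected network]\label{thm:network}
Let $V$ be a finite set with $|V|\ge m\ge2$, and let $W$ be a symmetric $V\times V$ matrix with entries in $[0,1]$ and zero diagonal. Then $V$ has a partition into nonempty sets $S_1,\dots,S_m$ such that
\[
\sum_{v'\in S_j}W_{vv'}-\sum_{v'\in S_i}W_{vv'}\le\frac{3m}{2}-1\qquad\text{for all }i,j\text{ and all }v\in S_i .
\]
\end{theorem}

The communities are large when the degrees are. If every weighted degree is at least $d_{\min}$, each player sees weight at least $d_{\min}/m$ in some community. Hence every community has more than $d_{\min}/m-3m/2$ members.

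\subsection{Exact equilibria in the continuum}

For $N\in\mathbb N$, divide $\Omega$ into cells by a grid of half-open cubes of diameter $N^{-2}$, and let $E_N$ denote averaging over cells. The \emph{$N$th logit flow} is \eqref{eq:logit} on the set $X_N\subset X$ of profiles that are constant on cells, with $U=P$ and $\beta=N$. Then
\begin{equation}\label{eq:FP}
\nabla_iU=E_NKp_i,\qquad P\le F\le P+N^{-1}\log m .
\end{equation}
From now on, in the continuum, $\delta=\xi/(2m)$. We have $E_NKp_i\le M_i$, and on each cell some $j$ has $E_NKp_j\ge\xi/m=2\delta$. So $M_i\le\delta$ implies $\dot M_i\le e^{-N\delta}-M_i$. We take $N$ so large that $e^{-N\delta}<\delta/3$. Then the sets
\begin{equation}\label{eq:invariant}
\{M_i<\delta\},\qquad\{M_i<\delta/3\},\qquad\{M_1+M_2<\delta\}
\end{equation}
are forward invariant.

A weak limit of rest points could be mixed, either because players stay undecided or because communities interlace ever more finely. The next lemma, proved in Appendix \ref{app}, shows that an index bound excludes both.

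\begin{lemma}[Bounded index forces pure strategies]\label{lem:pure}
Let $D$ be an integer with $D<\iota(K)$. Along a sequence $N\to\infty$, let $p^N$ be a rest point of the $N$th logit flow with index at most $D$. Then a subsequence converges in $L^1(\Omega)$ to $(\chi_{S_1},\dots,\chi_{S_m})$, where the sets $S_i$, some possibly null, partition $\Omega$ and satisfy \eqref{eq:plurality}. They have locally finite perimeter outside a relatively closed null set.
\end{lemma}

\begin{theorem}[Existence]\label{thm:exist}
If $K$ satisfies \textup{(K1)--(K3)} and $\iota(K)\ge m$, then $\Omega$ has an equilibrium partition with exactly $m$ communities.
\end{theorem}

\begin{proof}
By \eqref{eq:invariant} and Lemma \ref{lem:survival}, for each large $N$ there is a rest point of index at most $m-1$ with all masses at least $\delta$. Apply Lemma \ref{lem:pure}. The limit sets have measure at least $\delta$.
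\end{proof}

\subsection{Infinitely many equilibria}

To find more equilibria we use a single symmetry of the game. Let $\tau$ exchange the labels $1$ and $2$, call $p$ \emph{symmetric} if $\tau p=p$, and put $\bar p=(p+\tau p)/2$. Expanding the potential gives
\begin{equation}\label{eq:split}
P(p)=P(\bar p)+\tfrac14\ip{p_1-p_2}{K(p_1-p_2)} .
\end{equation}
We will define a min-max level $P_*$ among symmetric profiles and find equilibria at levels that approach $P_*$ from strictly above.

Let $\mathcal M(p)=(M_1+M_2,M_3,\dots,M_m)\in\Delta_{m-1}$, and call $p$ \emph{viable} if every coordinate of $\mathcal M(p)$ is at least $\delta$. Let $Y$ be a compact smooth $(m-2)$-manifold, possibly with boundary. A \emph{sweepout} is a continuous map $\gamma$ from such a $Y$ to the symmetric profiles in $X$, with two properties: no member of $\gamma(\partial Y)$ is viable, and $\mathcal M\circ\gamma$ has mod $2$ degree one over the barycenter of $\Delta_{m-1}$. For $m=2$ this means that $Y$ is a finite set of odd size.

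The constant symmetric profiles, parametrized by a closed ball, form a sweepout. The degree condition gives every sweepout a viable member, so we may define
\[
P_*=\sup_{\text{sweepouts }\gamma}\ \min\{P(\gamma(y)):\gamma(y)\text{ is viable}\}\in[0,\tfrac12].
\]
A \emph{$k$-family} is a continuous map $\Gamma:Y\times\Sph^k\to X$ such that $\Gamma(y,-s)=\tau\Gamma(y,s)$ and $y\mapsto\overline{\Gamma(y,s)}$ is a sweepout for every $s$.

Suppose $\iota(K)=\infty$. Replacing point masses by indicators of small balls shows that the compact operator $K$ has infinitely many positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and these tend to $0$. The following three results are proved in Appendix \ref{app}.

\begin{lemma}[Splitting a community raises the potential]\label{lem:gain}
If $\iota(K)=\infty$, then for each $k\ge1$ there are $\eta_k>0$ and a $k$-family whose viable members all satisfy $P>P_*+\eta_k$.
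\end{lemma}

\begin{lemma}[A Borsuk--Ulam bound]\label{lem:BU}
If $\iota(K)=\infty$, then every $k$-family has a viable member with $M_1,M_2\ge\delta/3$ and $P\le P_*+\lambda_k$.
\end{lemma}

\begin{theorem}[Infinitely many equilibria with each number of communities]\label{thm:infinite}
Suppose $K$ satisfies \textup{(K1)--(K3)} and $\iota(K)=\infty$. For every $m\ge2$ and $k\ge1$ there is an equilibrium partition with exactly $m$ communities whose potential lies in $(P_*,P_*+\lambda_k]$. Consequently infinitely many such partitions are distinct, even up to relabeling and null sets.
\end{theorem}

\section{Analytical examples}\label{sec:examples}

\subsection{Divisible kernels}

\begin{proposition}\label{prop:kernels}
Let $K$ be symmetric, nonnegative and Lipschitz on $\overline\Omega\times\overline\Omega$. In each case below, \textup{(K1)--(K3)} hold.
\begin{itemize}
\item[(a)] If $[K(x_\alpha,x_{\alpha'})]$ is positive definite for all finite sets of distinct points in $\overline\Omega$, then $\iota(K)=\infty$.
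\item[(b)] If $K(x,y)=K_0(x,y)+J(|x-y|)$, where $K_0\ge0$ is $C^1$, $J\ge0$ and $J'(0^+)<0$, then $\iota(K)=\infty$.
\item[(c)] If $K(x,y)=J(|x-y|)$ and $J(r)<J(0)$ for all small $r>0$, then $\iota(K)\ge2$.
\end{itemize}
\end{proposition}

\begin{proof}
In each case $K(x,x)>0$ on $\overline\Omega$, which gives (K2) by continuity and compactness. Conditions (K1) and (K3) are clear, as is (a). For (c), a set of positive measure contains two distinct points as close as we like, and their matrix is positive definite.

For (b), let $x$ be a density point of $Z$, and fix a unit vector $e$ and an integer $r$. As $\epsilon\to0$ there are points $x_\alpha=x+\epsilon\alpha e+o(\epsilon)$ in $Z$, for $\alpha=1,\dots,r$. Let $c\in\R^r$ have sum zero. Then $J(0)$ and the constant and linear Taylor terms of $K_0$ cancel from the quadratic form, leaving
\[
\sum_{\alpha,\alpha'}c_\alpha c_{\alpha'}K(x_\alpha,x_{\alpha'})=\epsilon J'(0^+)\sum_{\alpha,\alpha'}c_\alpha c_{\alpha'}|\alpha-\alpha'|+o(\epsilon)|c|^2 .
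\]
The sum on the right equals $-2\sum_{l<r}(c_1+\dots+c_l)^2$, which is negative for $c\ne0$. Hence $n_+(Z)\ge r-1$ for every $r$.
\end{proof}

Case (a) includes the Gaussian $e^{-|x-y|^2/2s^2}$ and the exponential $e^{-|x-y|/s}$ for every $s>0$, since their Fourier transforms are positive. Case (b) includes the finite-range kernel $(1-|x-y|/s)_+$. It also includes any smooth relational structure to which an arbitrarily small multiple of that kernel has been added. Combining Propositions \ref{prop:reduction} and \ref{prop:kernels} with Theorems \ref{thm:exist} and \ref{thm:infinite} gives our main conclusion for the game of \cite{MFM}.

\begin{corollary}\label{cor:main}
Let $\Omega$ be a nonempty bounded open set, and let $\rho$ satisfy \textup{(R)}. In cases \textup{(a)} and \textup{(b)}, for every $m\ge2$ the game \eqref{eq:payoff} has infinitely many pointwise Nash equilibria with exactly $m$ strategic communities, no two of which induce the same partition. In case \textup{(c)} it has a pointwise Nash equilibrium with two communities.
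\end{corollary}

\subsection{Counterexamples with weakened conditions}

Conditions (K1)--(K3) alone do not suffice, and for $m=2$ the hypothesis $\iota(K)\ge2$ cannot be lowered to $\iota(K)\ge1$.

\begin{example}
Let $K(x,y)=1-\frac12e^{-|x-y|^2}$. Its quadratic form is strictly negative on nonzero functions, and on nonzero combinations of point masses, of total mass zero. In particular $\iota(K)=1$. Suppose $S_1,S_2$ are two communities of an equilibrium partition, and let $A_{ij}=\ip{\chi_{S_i}}{K\chi_{S_j}}$. Integrating \eqref{eq:plurality} gives $A_{11},A_{22}\ge A_{12}\ge0$. The form is therefore nonnegative on the span of $\chi_{S_1}$ and $\chi_{S_2}$. That span contains a nonzero function of mean zero, a contradiction. So consensus is the only equilibrium partition, on every domain.
\end{example}

The error in Theorem \ref{thm:network} cannot be removed either.

\begin{example}
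Take a complete graph with unit weights whose order is not a multiple of $m$. In any partition into $m$ nonempty parts, a member of the smallest part gains at least $2$ by joining the largest. Thus Theorem \ref{thm:network} is sharp for $m=2$.
\end{example}

\subsection{Other remarks}

For a Gaussian kernel and $i\ne j$, the function $K\chi_{S_i}-K\chi_{S_j}$ is real analytic on $\R^n$. It is not identically zero, because Gaussian convolution is injective. So almost every player strictly prefers its own community to every other, and our equilibria do not rest on indifference.

When $\rho\in C^{1,1}$, the equilibria of Corollary \ref{cor:main} are stationary solutions of the evolution equation in \cite{MFM}. With spacing $d=d_0<2a$, their oscillation $R=(m-1)d$ satisfies $m>R/(2a)+1$. The simulations in \cite{MFM}, which start from linear and sigmoid data, suggest the opposite inequality. That pattern therefore cannot be explained by the Nash condition alone.

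\section{Conclusion}\label{sec:conclusion}

For symmetric kernels of infinite divisibility, which include the Gaussian, exponential and tent kernels, no choice of domain or interaction range eliminates non-consensus Nash equilibria. Every number of communities occurs, in infinitely many ways. On finite undirected networks every feasible number of communities occurs up to an error that depends only on that number. Graphs that force consensus, such as those catalogued in \cite{MF}, cease to do so once switching costs as much as two edges.

In these settings, then, relational structure can favor consensus only through stability and selection. We make no claim that our equilibria are stable under unrestricted best response, or that they are reached from continuous initial data. Two existence questions also remain. Kernels that are constant near the diagonal, such as the indicator of a ball, are not covered by Theorems \ref{thm:exist} and \ref{thm:infinite}. For networks, the best error lies between $2$ and $3m/2-1$, and we do not know whether it must grow with $m$.

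\appendix
\section{Proofs of the main results}\label{app}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:flow}}]
The map $b$ is smooth and bounded on the affine hull $H$ of $X_V$, so each $\varphi_t$ is a diffeomorphism of $H$. We have
\[
p(t)=e^{-t}p(0)+\int_0^te^{s-t}b(p(s))\,ds .
\]
Thus $X_V$ is forward invariant and its orbits are interior for $t>0$. Moreover, there is $\kappa>0$ such that all coordinates of $p(t)$ and $b(p(t))$ are at least $\kappa$ for $t\ge1$.

The gradient of $F$ within $H$ is the projection onto $T$ of $\beta^{-1}(\log b-\log p)$. Hence
\[
\dot F=\beta^{-1}\sum_i\ip{\log b_i-\log p_i}{b_i-p_i}\ge\beta^{-1}\|\dot p\|^2,
\]
and $\|\nabla F\|\le(\beta\kappa)^{-1}\|\dot p\|$ for $t\ge1$. So $\dot F\ge\kappa\|\nabla F\|\,\|\dot p\|$ for $t\ge1$, and $\dot F=0$ only when $\dot p=0$. By the \L ojasiewicz inequality, a curve with these two properties converges if it stays in a compact subset of the domain where $F$ is analytic \cite[Theorem 2.2]{AMA}. The limit of an orbit is a rest point.

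At a rest point $p$, define $(C\phi)_i=p_i(\phi_i-\sum_jp_j\phi_j)$. This operator vanishes on $T^\perp$ and is symmetric and positive definite on $T$. Since $C(\phi/p)=\phi$ for $\phi\in T$, the linearization of \eqref{eq:logit} on $T$ is $\beta C\operatorname{Hess}F$. It is similar to $\beta C^{1/2}(\operatorname{Hess}F)C^{1/2}$. Its eigenvalues are therefore real, and the number of positive ones is the index of $p$.

Apply the center-stable manifold theorem \cite[Theorem III.7]{Shub} to $\varphi_1$. It gives an open neighborhood $O_p$ of $p$ and a $C^1$ disc $\Sigma_p$, of codimension equal to the index, which contains every point whose forward iterates all stay in $O_p$. Among the rest points of index greater than $D$, choose countably many whose neighborhoods cover all of them. An orbit whose limit has index greater than $D$ eventually stays in one chosen $O_p$. It therefore starts in $\varphi_{-l}(\Sigma_p)$ for some $l\in\mathbb N$.
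\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:network}}]
If $|V|=m$, take singletons. Otherwise let $\mu$ be counting measure, fix $0<\epsilon\le1/(2m)$, and put $\sigma=m/2+\epsilon$. Define the toll $\pi(M)=e^{\lambda(1+\epsilon-M)}$, with $\lambda$ so large that $\pi(1)\ge\sigma+3$ and $\pi(1+2\epsilon)\le\epsilon$. Let
\[
U(p)=\frac12\sum_i\ip{p_i}{(W+\sigma I)p_i}+\frac1\lambda\sum_i\pi(M_i),\qquad\text{so that}\qquad\nabla_iU=(W+\sigma I)p_i-\pi(M_i).
\]

\emph{Step 1: a mixed equilibrium.} If $M_i=1$, then $\nabla_iU\le1+\sigma-\pi(1)\le-2$. A label $j$ of largest mass has $M_j\ge1+1/m\ge1+2\epsilon$, so $\nabla_jU\ge-1$. Thus $\dot M_i\le|V|e^{-\beta}-1<0$ for large $\beta$. Lemma \ref{lem:survival} with $\delta=1$ gives rest points $p^\beta$ of index at most $m-1$. Let $p$ be a limit of these along a sequence $\beta\to\infty$. Then $M_i(p)\ge1$ for all $i$, and \eqref{eq:logit} shows that
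\begin{equation}\label{eq:mixedNash}
p_i(v)>0\quad\Longrightarrow\quad\nabla_iU(p)(v)\ge\nabla_jU(p)(v)\ \text{ for all }j .
\end{equation}
It follows that
\begin{equation}\label{eq:regret}
p_i(v)>0\quad\Longrightarrow\quad Wp_j(v)-Wp_i(v)\le m/2+2\epsilon\ \text{ for all }j .
\end{equation}
Indeed, if $M_j\ge1+2\epsilon$, then \eqref{eq:mixedNash} bounds the difference by $\sigma+\pi(M_j)\le\sigma+\epsilon$. Otherwise $Wp_j(v)\le M_j<1+2\epsilon$.

\emph{Step 2: few players are undecided.} Let $s_v$ be the number of labels $i$ with $p_i(v)>0$. We claim that $\sum_v(s_v-1)\le m-1$. If not, some set $A$ of at most $m$ vertices has $\sum_{v\in A}(s_v-1)\ge m$. The vectors $\phi\in T$ supported on $\{(v,i):v\in A,\ p_i(v)>0\}$ then form a space $T_A$ of dimension at least $m$. For $f$ supported on $A$,
\[
\ip{f}{Wf}\ge-2\|f^+\|_1\|f^-\|_1\ge-\tfrac12\|f\|_1^2\ge-\tfrac m2\|f\|_2^2 .
\]
Since $\pi$ is convex, $U''(p^\beta)[\phi]\ge\epsilon\|\phi\|^2$ on $T_A$. The last term of \eqref{eq:hessian} is $O(\beta^{-1})\|\phi\|^2$ on $T_A$, because the relevant coordinates of $p^\beta$ have positive limits. So $p^\beta$ has index at least $m$ for large $\beta$, a contradiction.

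\emph{Step 3: rounding.} The polytope $\{q\in X_V:M_i(q)\ge1\text{ for all }i\}$ has integer vertices. This is because its constraint matrix is the incidence matrix of a bipartite graph, which is totally unimodular. Hence $p$ is the mean of a random pure profile $q$ that uses all $m$ labels, and $q_i(v)=1$ occurs only where $p_i(v)>0$. For each $v$,
\[
\mathbb E\sum_i|q_i(v)-p_i(v)|=2\Big(1-\sum_ip_i(v)^2\Big)\le2\Big(1-\frac1{s_v}\Big)\le s_v-1 .
\]
By Step 2, some outcome has $\sum_{v,i}|q_i(v)-p_i(v)|\le m-1$. Replacing $p$ by this $q$ changes each difference in \eqref{eq:regret} by at most $m-1$. The resulting partition has error at most $3m/2-1+2\epsilon$. There are finitely many partitions, so we may let $\epsilon\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:pure}}]
For $i\ne j$ put $\omega^N_{ij}=Np^N_ip^N_j$. Call a ball \emph{rational} if it has rational center and radius and its closure lies in $\Omega$. Pass to a subsequence along which $\int_B\omega^N_{ij}$ has a limit in $[0,\infty]$ for every rational ball $B$ and all $i\ne j$. Let $Z_{ij}$ be the set of $x\in\Omega$ such that this limit is infinite for every rational ball containing $x$. It is relatively closed in $\Omega$.

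\emph{Step 1: $n_+(Z_{ij})\le D$.} Write $\omega=\omega^N_{ij}$. Given $f$ constant on cells, take $\phi_i=-\phi_j=\omega f$, with the other components zero. Then \eqref{eq:hessian} gives
\begin{equation}\label{eq:test}
F''(p^N)[\phi]=2\ip{\omega f}{K(\omega f)}-\int_\Omega\omega f^2(p^N_i+p^N_j)\ge2\ip{\omega f}{K(\omega f)}-\int_\Omega\omega f^2 .
\end{equation}
Suppose $n_+(Z_{ij})>D$. Then there are distinct points $x_1,\dots,x_r\in Z_{ij}$, a subspace $E\subset\R^r$ of dimension $D+1$, and $\eta>0$ such that
\[
\sum_{\alpha,\alpha'}c_\alpha c_{\alpha'}K(x_\alpha,x_{\alpha'})\ge2\eta|c|^2\qquad\text{for }c\in E .
\]
Choose rational balls $B_\alpha\ni x_\alpha$ with disjoint closures, so small that $|K-K(x_\alpha,x_{\alpha'})|<\eta/r$ on $\overline B_\alpha\times\overline B_{\alpha'}$. Let $B^N_\alpha$ be the union of the cells that meet $B_\alpha$. For large $N$ these sets are disjoint and satisfy the same bound. Put
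\[
I_\alpha=\int_{B^N_\alpha}\omega,\qquad f=\sum_\alpha\frac{c_\alpha}{I_\alpha}\chi_{B^N_\alpha}.
\]
For $c\in E$ we get $\ip{\omega f}{K(\omega f)}\ge2\eta|c|^2-(\eta/r)(\sum_\alpha|c_\alpha|)^2\ge\eta|c|^2$. On the other hand, $\int\omega f^2=\sum_\alpha c_\alpha^2/I_\alpha$, and each $I_\alpha\to\infty$. By \eqref{eq:test}, the index of $p^N$ exceeds $D$ for large $N$, a contradiction.

Since $D<\iota(K)$, the set $Z=\bigcup_{i\ne j}Z_{ij}$ is null.

\emph{Step 2: strong compactness.} By (K3), each $h^N_i=Kp^N_i$ is $L$-Lipschitz, so $|E_Nh^N_i-h^N_i|\le LN^{-2}$. Define the Lipschitz functions
\[
\tilde p^N_i=\frac{\exp(Nh^N_i)}{\sum_j\exp(Nh^N_j)} .
\]
Because $p^N$ is a rest point, $e^{-2L/N}\le\tilde p^N_i/p^N_i\le e^{2L/N}$. Differentiating gives, almost everywhere,
\[
|\nabla\tilde p^N_i|=\Big|N\sum_{j\ne i}\tilde p^N_i\tilde p^N_j\nabla(h^N_i-h^N_j)\Big|\le2Le^{4L/N}\sum_{j\ne i}\omega^N_{ij}.
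\]
Every point of $\Omega\setminus Z$ lies in a rational ball $B$ on which all the integrals $\int_B\omega^N_{ij}$ are bounded. On such a ball $\tilde p^N$ is bounded in $W^{1,1}(B)$. By Rellich's theorem and a diagonal argument, a subsequence of $\tilde p^N$ converges almost everywhere in $\Omega$ to a profile $p\in BV_{\rm loc}(\Omega\setminus Z)$. Then $p^N\to p$ almost everywhere and in $L^1(\Omega)$.

\emph{Step 3: the limit.} On each of these balls, $\int_Bp^N_ip^N_j=O(1/N)$ for $i\ne j$. So $p_ip_j=0$ almost everywhere, and $p=(\chi_{S_1},\dots,\chi_{S_m})$ for a partition of $\Omega$. Also $h^N_i\to K\chi_{S_i}$ uniformly. Wherever $K\chi_{S_i}<K\chi_{S_j}$, we have $\tilde p^N_i\le\exp(N(h^N_i-h^N_j))\to0$. Thus \eqref{eq:plurality} holds almost everywhere, and it holds everywhere after a null set is reassigned.
\end{proof}

\paragraph{Perturbation of families.} The remaining proofs use the following observation. Suppose a $k$-family satisfies $P>\ell$ at all viable members. Then every continuous equivariant map into $X$ that is uniformly close to it is a $k$-family with the same property. Indeed, the viable parameters form a compact set, so $P>\ell+\epsilon$ on them for some $\epsilon>0$. The parameters that lie over $\partial Y$ or have $P\le\ell+\epsilon$ form a compact set of nonviable parameters, and they stay nonviable under a small perturbation. The straight-line homotopy preserves the degree. The same argument applies to sweepouts.

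\begin{proof}[\textbf{Proof of Lemma \ref{lem:gain}}]
Let $r=k+m-1$, which is one more than the dimension of $Y\times\Sph^k$. The set
\[
Q=\Big\{q\in L^2(\Omega):0\le q\le1,\ \int_\Omega q\ge\delta/2\Big\}
\]
is weakly compact. For a finite list of bounded functions $f_\alpha$, let $G(q)$ be the matrix $[\ip{qf_\alpha}{K(qf_{\alpha'})}]$. It is weakly continuous on $Q$, because $K$ is a compact operator.

\emph{Step 1: a uniform gain.} For $q\in Q$, the support in $\Omega$ of the measure $q\,dx$ has positive Lebesgue measure. It therefore contains points $x_\alpha$ whose matrix has at least $r$ positive eigenvalues. Take $f_\alpha=\chi_{B_\alpha}/\int_{B_\alpha}q$ for small balls $B_\alpha$ about these points. Then $G$ has at least $r$ positive eigenvalues at $q$, and hence on a weak neighborhood of $q$.

Cover $Q$ by finitely many such neighborhoods and join their lists into one list $f_1,\dots,f_l$. Rescale it so that $\sum_\alpha|f_\alpha|\le1$. Enlarging the list cannot reduce the number of positive eigenvalues. By compactness, there is $\eta>0$ such that the $r$th largest eigenvalue of $G(q)$ is at least $2\eta$ for all $q\in Q$.

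Let $A(q)$ be the positive part of the symmetric matrix $G(q)-\eta I$. It is Lipschitz in $q\in Q$ for the $L^2$ norm. At least $r$ of its eigenvalues are $\ge\eta$, and
\begin{equation}\label{eq:range}
c^\intercal G(q)c\ge\eta|c|^2\qquad\text{for }c\text{ in the range of }A(q).
\end{equation}

\emph{Step 2: a continuous choice of splittings.} With $\eta$ now fixed, choose a sweepout $\gamma:Y\to X$ with $P>P_*-\eta/8$ at its viable members. Using a partition of unity and the observation above, we may assume $\gamma$ is Lipschitz. Put $q_y=\gamma_1(y)+\gamma_2(y)$ and $Y_0=\{y:q_y\in Q\}$.

We claim that some $l\times(k+1)$ matrix $B$ satisfies $A(q_y)Bs\ne0$ on all of $Y_0\times\Sph^k$. This set has an $\epsilon$-net of $O(\epsilon^{1-r})$ points. If $B$ lies in the unit ball and fails the claim, then $|A(q_y)Bs|\le C\epsilon$ at some point of the net. For a given point, such matrices form a set of measure $O(\epsilon^r)$, by the eigenvalue bound on $A$. So the matrices in the unit ball that fail have measure $O(\epsilon)$ for every $\epsilon$, which proves the claim.

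\emph{Step 3: the family.} On $Y_0\times\Sph^k$ define
\[
c(y,s)=\frac{A(q_y)Bs}{|A(q_y)Bs|},\qquad f_{y,s}=\sum_\alpha c_\alpha(y,s)f_\alpha .
\]
Then $f_{y,s}$ is continuous in $(y,s)$, odd in $s$, and bounded by $1$. Let $\zeta:Y\to[0,1]$ be continuous, with $\zeta=0$ where $\int q_y\le\delta/2$ and $\zeta=1$ where $\int q_y\ge\delta$. Reading $\zeta f_{y,s}$ as $0$ outside $Y_0$, set
\[
\Gamma_1=\tfrac12q_y(1+\zeta f_{y,s}),\qquad\Gamma_2=\tfrac12q_y(1-\zeta f_{y,s}),\qquad\Gamma_j=\gamma_j(y)\quad(j\ge3).
\]
This is a $k$-family, since $\overline{\Gamma(y,s)}=\gamma(y)$. At a viable member $\zeta=1$, so \eqref{eq:split} and \eqref{eq:range} give
\[
P(\Gamma(y,s))\ge P(\gamma(y))+\eta/4>P_*+\eta/8 .
\]
Take $\eta_k=\eta/8$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:BU}}]
Let $e_1,\dots,e_{k-1}$ be orthonormal eigenfunctions for $\lambda_1,\dots,\lambda_{k-1}$, and let $e_0=1$. Given a $k$-family $\Gamma$, define
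\[
\Phi=\big(\ip{\Gamma_1-\Gamma_2}{e_l}\big)_{l=0}^{k-1}:Y\times\Sph^k\to\R^k,
\]
which is odd in $s$. Choose a smooth map $\Phi'$, odd in $s$, such that $|\Phi-\Phi'|\le\min(\delta/3,\sqrt{\lambda_k})$ and $0$ is a regular value of $\Phi'$ and of its restriction to the boundary. To obtain it, smooth $\Phi$, take the odd part, and add a small generic linear function of $s$.

The quotient $Y'=\{\Phi'=0\}/(s\sim-s)$ is a compact $(m-2)$-dimensional submanifold of $Y\times\mathbb{RP}^k$, with boundary over $\partial Y$. The symmetrization $\overline\Gamma$ is even in $s$, so it descends to $Y\times\mathbb{RP}^k$. We claim that its restriction to $Y'$ is a sweepout.

Only the degree needs checking. The odd map $(y,s_0,\dots,s_k)\mapsto(s_1,\dots,s_k)$ has regular zero set $Y\times\{\mathrm{pt}\}$ in the quotient. Join this map to $\Phi'$ by a generic smooth odd homotopy. In the quotient, the zero set of the homotopy is a compact cobordism from $Y\times\{\mathrm{pt}\}$ to $Y'$. The rest of its boundary lies over $\partial Y$, where $\mathcal M\circ\overline\Gamma$ avoids the barycenter. The two ends therefore have the same mod $2$ degree, namely one.

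By the definition of $P_*$, there is now a viable $p=\Gamma(y,s)$ with $\Phi'(y,s)=0$ and $P(\bar p)\le P_*$. It has $M_1+M_2\ge\delta$ and $|M_1-M_2|\le|\Phi(y,s)|\le\delta/3$, so $M_1,M_2\ge\delta/3$. Put $f=p_1-p_2$. Since $\lambda_1\le1$ and $\|f\|_2\le1$,
\[
\ip{f}{Kf}\le\sum_{l=1}^{k-1}\ip{f}{e_l}^2+\lambda_k\|f\|_2^2\le2\lambda_k .
\]
Then \eqref{eq:split} gives $P(p)\le P_*+\lambda_k$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:infinite}}]
Fix $k$, let $\Gamma$ be the family of Lemma \ref{lem:gain}, and put $D=k+m-2$.

\emph{Step 1: a generic discrete family.} The image of $\Gamma$ is compact in $L^2$, so $E_N\Gamma\to\Gamma$ uniformly. For large $N$, approximate $E_N\Gamma$ by a smooth equivariant map $\Gamma^0$ into the relative interior of $X_N$. This is done by smoothing with a partition of unity, averaging over the symmetry, and shrinking slightly toward the uniform profile. Let $T_\pm$ be the $\pm1$ eigenspaces of $\tau$ on $T$, and consider the equivariant maps
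\[
\Gamma^N(y,s)=\Gamma^0(y,s)+z_++\sum_{l=0}^ks_lz_l,\qquad z_+\in T_+,\quad z_0,\dots,z_k\in T_- .
\]
Let $\Sigma$ be one of the manifolds of Lemma \ref{lem:flow}, and suppose $\Gamma^N(y,s)=q\in\Sigma$. Choose $l$ with $s_l\ne0$. Then $(z_+,z_l)\in T_+\oplus T_-=T$ is a $C^1$ function of $(q,y,s)$ and the remaining $z$'s. The triple $(q,y,s)$ ranges over a manifold of dimension at most $\dim T-1$, so such parameters form a null set.

We choose small parameters outside all these null sets. Then $\Gamma^N$ is a $k$-family in $X_N$, its viable members satisfy $P>P_*+\eta_k$, and each member converges under the $N$th logit flow to a rest point of index at most $D$.

\emph{Step 2: a trapped orbit.} The flow commutes with $\tau$. By \eqref{eq:invariant}, nonviable profiles stay nonviable. So $\varphi_t\circ\Gamma^N$ is a $k$-family for every $t\ge0$, by homotopy invariance of the degree. Let $\Theta_t$ be the set of $\theta\in Y\times\Sph^k$ for which $\varphi_t\Gamma^N(\theta)$ is viable and satisfies
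\[
M_1,M_2\ge\delta/3,\qquad F\le P_*+\lambda_k+N^{-1}\log m .
\]
Each $\Theta_t$ is compact, and it is nonempty by Lemma \ref{lem:BU} and \eqref{eq:FP}. The sets decrease in $t$, by \eqref{eq:invariant} and the monotonicity of $F$. Hence they have a common point $\theta$.

Let $p^N$ be the limit of the orbit of $\Gamma^N(\theta)$. It has index at most $D$, and all its masses are at least $\delta/3$. Since $\Gamma^N(\theta)$ is viable,
\[
P_*+\eta_k<P(\Gamma^N(\theta))\le F(p^N)\le P_*+\lambda_k+N^{-1}\log m .
\]

\emph{Step 3: the limit.} By Lemma \ref{lem:pure}, a subsequence of $p^N$ converges in $L^1$ to a partition satisfying \eqref{eq:plurality}. Each of its $m$ parts has measure at least $\delta/3$. By \eqref{eq:FP}, its potential lies in $[P_*+\eta_k,P_*+\lambda_k]$. Since $\eta_k>0$ and $\lambda_k\to0$, infinitely many different potentials occur as $k$ varies. The potential is unchanged by relabeling and by null sets, so infinitely many of these partitions are distinct.
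\end{proof}

\end{document}
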